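# The computational cost of admissibility in estimating a response function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Independent binomial responses are observed at fixed design points, and their success probabilities are to be estimated under squared error loss. We exhibit simple models in which an estimator can have any two of the following properties but, under standard complexity assumptions, not all three: admissibility, a polynomial rate of convergence, and polynomial running time. For step functions of two ordered factors, and for sparse linear models with well conditioned designs, both observed with replication, an estimator with all three would put NP inside BPP. For functions with a single step in many binary covariates, and probabilities confined to $[a,1-a]$ with $a>0$ fixed, enlarging the parameter space does not help. If local pseudorandom generators of polynomial stretch exist, then on a sequence of designs every polynomial time estimator with a polynomial rate for these functions is dominated over all of $[a,1-a]^n$, and by a fixed amount at some step function. The proofs rest on unconditional inequalities showing that an admissible estimator which is accurate on a model must also fit that model to data generated outside it.

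*AMS subject classifications:* Primary 62C15, 62C10; secondary 62G05, 68Q17.

*Keywords and phrases:* binary regression, admissibility, stepwise Bayes, complete class, computational complexity.

## 1. Introduction

Suppose that the probability of success of a binary response is an unknown function of factors set by the experimenter. For one ordered factor, Coram and Lalley (2006) proved consistency for Bayesian mixtures of step functions. Brown and Meeden (2012) gave a noninformative mixture and proved its admissibility by the stepwise Bayes method of Johnson (1971). The rationale for such constructions is the complete class theorem of L. D. Brown (1981): on a finite sample space, nothing is lost by using only stepwise Bayes procedures. With one factor little is lost computationally either, since sums over partitions can be found by recursion (Yao, 1984; Barry and Hartigan, 1992).

We ask whether this is so in general. If a problem has an estimator which is fast and accurate, does it have one which is also admissible? We give two negative answers.

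The first concerns the direct extension of the Brown–Meeden parameter space to two factors, with replicated observations and any number of cut points. Simple thresholding is minimax there up to logarithmic factors. Nevertheless, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no admissible estimator with a polynomial rate can be approximated in polynomial time on all data sets. This covers every prior and every stepwise sequence of priors. The same holds for a sparse linear model.

One might reply that the difficult data sets are improbable, or that the parameter space should be enlarged. The second answer meets both objections. It concerns functions with one step in many binary covariates, with probabilities bounded away from 0 and 1, and it assumes the existence of local pseudorandom generators. On suitable designs, every fast estimator with a polynomial rate for these functions is inadmissible over the full nonparametric parameter space, by a margin which does not tend to zero.

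Earlier hardness results are of a different kind. Cooper (1990) and Dagum and Luby (1993) showed that posterior calculations are hard for suitably chosen priors. Mixing times for particular priors and samplers are studied by Yang et al. (2016), Ronen et al. (2022) and Kim and Ročková (2023). These results leave the statistician free to choose another prior. In the problems of Berthet and Rigollet (2013) and Zhang et al. (2014) it is accuracy itself which is expensive, whereas here the required accuracy is cheap. Pitt and Valiant (1988) showed that learning can become hard when the output must belong to the model, a restriction which admissibility does not impose. Our argument instead shows that admissibility turns an estimator for a correct model into a method for fitting an incorrect one, the task which Kearns et al. (1994) call agnostic learning. The nearest analogue we know is in mechanism design, where Papadimitriou et al. (2008) found that truthfulness can make an easy approximation problem hard.

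Section 2 fixes the notation, and section 3 gives the form of the complete class theorem that we need. Section 4 shows that an accurate admissible estimator nearly maximizes the likelihood. Section 5 applies this to obtain the first answer, section 6 gives the second, and section 7 discusses the restrictions.

## 2. Notation and the meaning of computability

There are $n$ design points with $r$ trials at each. The counts $Y_j$ are independent binomial$(r,\theta_j)$ variables. For $u,v\in\mathbb R^n$ write
$$\langle u,v\rangle=\frac1n\sum_ju_jv_j,\qquad \|u\|^2=\langle u,u\rangle,\qquad |u|_\infty=\max_j|u_j|.$$
The ordinary Euclidean norm of a vector or matrix is $|\cdot|$. Estimators take values in $[0,1]^n$, and the risk of $\delta$ is $R(\delta,\theta)=E_\theta\|\delta(Y)-\theta\|^2$. An estimator is *admissible over* $\Omega\subseteq[0,1]^n$ if no other has risk at most as large throughout $\Omega$ and smaller somewhere in $\Omega$. We put $\theta^\circ=(1/2,\dots,1/2)$, and write $\vartheta$ for the parameter when it is random.

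Let $\lambda(u)=\log\{u/(1-u)\}$, applied coordinatewise to vectors. The log likelihood per trial, when the observed proportions are $p$, is
$$\ell(p,\theta)=\frac1n\sum_j\{p_j\log\theta_j+(1-p_j)\log(1-\theta_j)\}.$$
For $\theta\in(0,1)^n$,
$$\ell(p,\theta)-\ell(p',\theta)=\langle p-p',\lambda(\theta)\rangle. \tag{2.1}$$
We also use
$$K(p,\theta):=\ell(p,p)-\ell(p,\theta)=\frac1n\sum_j\int_{\theta_j}^{p_j}\frac{p_j-u}{u(1-u)}\,du\ \ge\ 2\|p-\theta\|^2. \tag{2.2}$$

Each model below is a collection of instances, an instance being a design, a value of $r$ and a parameter space. Statements about computation refer to a family of estimators, one for each instance. The family is *computable in polynomial time* if there is a randomized algorithm with the following property. Given the instance, the data $y$ and an integer $b$, it returns with probability at least $2/3$ a vector within $1/b$ of $\delta(y)$ in every coordinate, in time polynomial in the size of the instance, $nr$ and $b$. Taking medians of repeated runs makes the failure probability exponentially small.

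This is a weak requirement. A posterior mean satisfies it whenever the posterior can be approximately sampled in polynomial time.

## 3. Admissible estimators as limits of posterior means

The following facts belong to the theory of Wald (1950) and Brown (1981). They let us treat all stepwise Bayes estimators without examining their stages.

**Lemma 3.1.** *Let $\Omega\subseteq[0,1]^n$ be closed and contain $\theta^\circ$.*

*(a) For every estimator $T$, possibly randomized, there is a nonrandomized admissible $\delta$ with $R(\delta,\cdot)\le R(T,\cdot)$ on $\Omega$.*

*(b) Every admissible $\delta$ is a pointwise limit of posterior means for priors on $\Omega$ having an atom at $\theta^\circ$. If $\Omega\subseteq[a,1-a]^n$ with $a>0$, then $\delta$ is itself a posterior mean.*

*Proof.* The nonrandomized estimators form a compact convex set, on which $R(\cdot,\theta^\circ)$ is strictly convex. Replacing $T$ by $E(T\mid Y)$ never raises the risk, and it lowers the risk at $\theta^\circ$ if $T$ is truly randomized. For (a), minimize $R(\cdot,\theta^\circ)$ among the nonrandomized estimators whose risk is at most that of $T$ on $\Omega$. The minimizer is unique, and hence admissible.

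For (b), let $t>0$ and consider
$$\Phi(d,\pi)=R(d,\theta^\circ)+t\int\{R(d,\theta)-R(\delta,\theta)\}\,\pi(d\theta),$$
where $d$ is an estimator and $\pi$ is a probability measure on $\Omega$. This function is continuous, convex in $d$ and affine in $\pi$, on compact convex sets. By the minimax theorem it has a saddle point $(d_t,\pi_t)$. Thus $d_t$ is the posterior mean for the prior proportional to $t\pi_t$ plus a unit mass at $\theta^\circ$. For every $\theta\in\Omega$,
$$t\{R(d_t,\theta)-R(\delta,\theta)\}\le\Phi(d_t,\pi_t)\le\Phi(\delta,\pi_t)\le1.$$
Any limit point $d$ of $d_t$ as $t\to\infty$ therefore has risk at most that of $\delta$. If $d\ne\delta$, then $(d+\delta)/2$ dominates $\delta$. Hence $d_t\to\delta$.

When $\Omega\subseteq[a,1-a]^n$, all marginal probabilities are bounded below. Then $\delta$ is the posterior mean for any weak limit point of these priors. □

## 4. Admissibility and maximum likelihood

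Let $\Theta\subseteq[0,1]^n$ be closed and *star-shaped*, meaning that it contains the segment from $\theta^\circ$ to each of its points. Fix $0<\varepsilon\le1/16$. We consider estimators satisfying
$$n\Big\{\sup_{\theta\in\Theta}R(\delta,\theta)+\frac1r\Big\}<\varepsilon^4. \tag{4.1}$$
On its face, this constrains $\delta(y)$ only when $y/r$ is close to $\Theta$. We will see that for admissible $\delta$ it also constrains $\delta(y)$ far from $\Theta$. As in Brown (1971), the starting point is that a Bayes estimator determines the gradient of the log marginal likelihood.

For the moment let $\delta$ satisfy (4.1) and be the posterior mean for a prior $\pi$ on $\Theta$ with an atom at $\theta^\circ$. For $p\in(0,1)^n$ put
$$\varphi(p)=\frac1{nr}\log\int e^{nr\ell(p,\vartheta)}\,\pi(d\vartheta).$$
Points on the boundary of the cube contribute nothing to this integral. When $y/r\in(0,1)^n$, let $w(y)=E\{\lambda(\vartheta)\mid y\}$, which is finite. By (2.1) and Jensen's inequality,
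$$\varphi(p)\ge\varphi(y/r)+\langle p-y/r,\,w(y)\rangle. \tag{4.2}$$
Let $e_j$ be the $j$th unit vector, and suppose also that $2\le y_j\le r-2$. Two more uses of Jensen's inequality give
$$w_j(y)\le\log E\Big(\frac{\vartheta_j}{1-\vartheta_j}\,\Big|\,y\Big)=-\log E\Big(\frac{1-\vartheta_j}{\vartheta_j}\,\Big|\,y+e_j\Big)\le\lambda(\delta_j(y+e_j)).$$
Exchanging successes and failures gives a matching lower bound, so
$$\lambda(\delta_j(y-e_j))\le w_j(y)\le\lambda(\delta_j(y+e_j)). \tag{4.3}$$
The argument now has three stages.

**First stage: the gradient near the model.** Let $\theta$ belong to $\Theta_\varepsilon=\Theta\cap[\varepsilon,1-\varepsilon]^n$. By Chebyshev's inequality and (4.1), the event $\mathcal A=\{|Y/r-\theta|_\infty\le\varepsilon^2\}$ has $P_\theta$-probability at least $3/4$. For $y\in\mathcal A$ we have $2\le y_j\le r-2$ and
$$\frac{P_\theta(y)}{P_\theta(y+e_j)}=\frac{(y_j+1)(1-\theta_j)}{(r-y_j)\theta_j}\le\frac{1+2\varepsilon}{1-\varepsilon}\le2.$$
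The same bound holds with $y-e_j$. Consequently
$$E_\theta\Big[1_{\mathcal A}\sum_j\sum_\pm\{\delta_j(Y\pm e_j)-\theta_j\}^2\Big]\le4nR(\delta,\theta)\le4\varepsilon^4.$$
So some $y\in\mathcal A$ has $|\delta_j(y\pm e_j)-\theta_j|\le4\varepsilon^2$ for all $j$ and both signs. Fix such a $y$ and write $p_\theta=y/r$. Since $\lambda'\le4/\varepsilon$ on $[\varepsilon/2,1-\varepsilon/2]$, (4.3) gives $|w(y)-\lambda(\theta)|_\infty\le16\varepsilon$.

Define $h(\theta)=\varphi(p_\theta)-\ell(p_\theta,\theta)$. By (2.1) and (4.2),
$$\varphi(p)\ge h(\theta)+\ell(p,\theta)-16\varepsilon\,|p-p_\theta|_\infty\qquad\text{for all }p\in(0,1)^n. \tag{4.4}$$

**Second stage: $h$ is nearly constant.** Let $\theta,\theta'\in\Theta_\varepsilon$ with $|\theta-\theta'|_\infty\le\varepsilon^2$. Then $|p_\theta-p_{\theta'}|_\infty\le3\varepsilon^2$. For $u$ between $\theta_j$ and $\theta'_j$ we have $|p_{\theta',j}-u|/\{u(1-u)\}\le4\varepsilon$, and hence
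$$|\ell(p_{\theta'},\theta)-\ell(p_{\theta'},\theta')|\le4\varepsilon^3.$$
Taking $p=p_{\theta'}$ in (4.4), and then exchanging $\theta$ and $\theta'$, gives $|h(\theta)-h(\theta')|\le52\varepsilon^3$.

Any point of $\Theta_\varepsilon$ can be reached from $\theta^\circ$ in at most $\varepsilon^{-2}$ such steps along a segment. With $h^\circ=h(\theta^\circ)$ we obtain, for all $\theta\in\Theta_\varepsilon$ and $p\in(0,1)^n$,
$$|h(\theta)-h^\circ|\le52\varepsilon,\qquad \varphi(p)\ge h^\circ+\ell(p,\theta)-68\varepsilon. \tag{4.5}$$

**Third stage: the posterior away from the model.** Let $y$ be any data vector with $p=y/r\in[1/4,3/4]^n$, and put $\ell^*(p)=\max_{\theta\in\Theta}\ell(p,\theta)$. Some care is needed, because a prior which approximates a stepwise prior can put nearly all its mass at or near the boundary of the cube.

Divide $[0,1]^n$ into at most $(3/\varepsilon)^n$ cubes of side at most $\varepsilon/2$. For each cube $Q$ meeting $\Theta$, choose $u\in Q\cap\Theta$ and set $\theta^Q_j=\varepsilon+(1-2\varepsilon)u_j$. Then $\theta^Q\in\Theta_\varepsilon$, and every point of $Q$ is within $3\varepsilon/2$ of $\theta^Q$ in each coordinate. Write $p^Q=p_{\theta^Q}$. We claim that for $\theta\in Q\cap(0,1)^n$,
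$$\ell(p,\theta)-\ell(p,\theta^Q)\le27\varepsilon,\qquad \langle p-p^Q,\lambda(\theta)-\lambda(\theta^Q)\rangle\le27\varepsilon. \tag{4.6}$$
Both left sides are averages over coordinates. If $u_j\le1/8$, then $\theta_j\le\theta^Q_j\le p_j$ and $p^Q_j\le p_j$, so the $j$th term of each is nonpositive. The case $u_j\ge7/8$ is symmetric. Otherwise $\theta_j$ and $\theta_j^Q$ lie in $[1/16,15/16]$, where $\lambda'\le18$, and each term is at most $18\cdot3\varepsilon/2$. This proves (4.6).

By (2.1), the second part of (4.6), and (4.5),
$$\begin{aligned}
\frac1{nr}\log\int_Qe^{nr\ell(p,\vartheta)}\pi(d\vartheta)
&\le\varphi(p^Q)+\langle p-p^Q,\lambda(\theta^Q)\rangle+27\varepsilon\\
&=h(\theta^Q)+\ell(p,\theta^Q)+27\varepsilon\\
&\le h^\circ+\ell(p,\theta^Q)+79\varepsilon.
\end{aligned}$$
Apply (4.5) and the first part of (4.6) to the cube containing a maximizer of $\ell(p,\cdot)$. This gives $\varphi(p)\ge h^\circ+\ell^*(p)-95\varepsilon$. Therefore
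$$\pi(Q\mid y)\le\exp\big[nr\{\ell(p,\theta^Q)-\ell^*(p)+174\varepsilon\}\big].$$
Since $r>\varepsilon^{-4}$, the cubes with $\ell(p,\theta^Q)<\ell^*(p)-175\varepsilon$ have total posterior probability at most $(3\varepsilon^{-1}e^{-r\varepsilon})^n\le\varepsilon$. Thus $\delta(y)$ is within $3\varepsilon/2+\varepsilon$ of a convex combination of the points $\theta^Q$ belonging to the remaining cubes.

**Theorem 4.1.** *Let $\Theta$ be closed and star-shaped, and let $0<\varepsilon\le1/16$. Suppose that $\delta$ is admissible over $\Theta$ and satisfies (4.1). Then for every data vector with $p=y/r\in[1/4,3/4]^n$, the estimate $\delta(y)$ is within $3\varepsilon$, in the norm $|\cdot|_\infty$, of the convex hull of*
$$\{\theta\in\Theta:\ \ell(p,\theta)\ge\ell^*(p)-175\varepsilon\}. \tag{4.7}$$

*Proof.* By Lemma 3.1, $\delta$ is a limit of posterior means of the kind just considered. The sample space is finite, so their risks converge uniformly, and they eventually satisfy the strict inequality (4.1). The conclusion holds for them. It passes to the limit because the convex hull of (4.7) is compact. □

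Many models are unions of linear models. Let $\mathcal L$ be a finite collection of subspaces of $\mathbb R^n$, with orthogonal projections $P_L$, and let
$$\Theta=[0,1]^n\cap\bigcup_{L\in\mathcal L}(\theta^\circ+L),\qquad V(g)=\max_{L\in\mathcal L}\|P_Lg\|^2. \tag{4.8}$$
Finding $V(g)$ is the problem of best least squares fit to an arbitrary vector $g$. One evaluation of an accurate admissible estimator solves it approximately.

**Corollary 4.2.** *Let $\Theta$ be as in (4.8), and let $0<\eta\le1/(10\sqrt n)$. Suppose that $\delta$ is admissible over $\Theta$ and satisfies (4.1) with $\varepsilon=\eta^4$. If $|g|_\infty\le1$ and $y=r(\theta^\circ+\eta g)$ is an integer vector, then*
$$\big|\eta^{-1}\langle\delta(y)-\theta^\circ,g\rangle-V(g)\big|\le20\eta\sqrt n.$$

*Proof.* Put $p=y/r$, and let $\theta^*=\theta^\circ+\eta P_{L^*}g$ for a maximizing subspace $L^*$. All coordinates of $p$ and $\theta^*$ are within $\eta\sqrt n$ of $1/2$. So $\theta^*\in\Theta$, and the integral in (2.2) gives
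$$K(p,\theta^*)\le2\eta^2\{\|g\|^2-V(g)\}(1+8n\eta^2).$$
Let $\theta=\theta^\circ+\eta v$, with $v\in L$, belong to (4.7). Then $2\eta^2\|g-v\|^2\le K(p,\theta^*)+175\eta^4$. By the Pythagorean theorem,
$$\{V(g)-\|P_Lg\|^2\}+\|v-P_Lg\|^2\le\Delta:=96n\eta^2.$$
Both terms on the left are nonnegative, so $|\langle v,g\rangle-V(g)|\le\Delta+\sqrt\Delta$. This bound is preserved by convex combinations. By Theorem 4.1 the total error is at most $\Delta+\sqrt\Delta+3\eta^3\le20\eta\sqrt n$. □

## 5. Three examples

In this section a family of estimators has a *polynomial rate* if there are constants $A,\gamma>0$ such that, in every instance,
$$\sup_{\theta\in\Theta}R(\delta,\theta)\le An^Ar^{-\gamma}. \tag{5.1}$$
This asks very little, since the raw proportions $Y/r$ have risk at most $1/(4r)$.

Any two of our three properties can be had together. The raw proportions are computable and satisfy (5.1). Lemma 3.1(a) gives an admissible estimator satisfying (5.1). The constant $\theta^\circ$ is admissible and computable.

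**One ordered factor.** Let $\Theta$ consist of the step functions on $n$ ordered points with $k$ cut points and heights in $[0,1]$. Here all three properties can be had. Take the uniform prior on partitions, with independent uniform heights. The posterior mean $\delta$ is the unique Bayes estimator, so it is admissible. The recursions cited in section 1 compute it in polynomial time.

To check (5.1), put $p=Y/r$ and let $\theta$ be the true value. There are at most $2^n$ partitions, and $\int_0^1u^s(1-u)^t\,du\ge v^s(1-v)^t/(s+t+1)$ for all $v\in[0,1]$. Hence
$$\int e^{-nrK(p,\vartheta)}\pi(d\vartheta)\ge(2nr+2)^{-n}e^{-nrK(p,\theta)}.$$
By (2.2) and Jensen's inequality,
$$2\|p-\delta\|^2\le E\{K(p,\vartheta)\mid Y\}\le K(p,\theta)+r^{-1}\log(2nr+2).$$
Bounding the Kullback–Leibler divergence by the chi-squared divergence gives $E_\theta K(p,\theta)\le1/r$. The risk is therefore at most $\{2+\log(2nr+2)\}/r$.

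The other two examples use the following consequence of section 4.

**Lemma 5.1.** *Suppose that a model of the form (4.8) has a family of admissible estimators which satisfies (5.1) and is computable in polynomial time. Then, for any integer vector $G$ with $|G|_\infty\le B$, the number $\max_L|P_LG|^2$ can be found to within $1/b$ in time polynomial in the size of the design, $B$ and $b$. Randomness is used only in evaluating the estimator.*

*Proof.* Take $B$ to be a positive integer. Put $g=G/B$, $m=40n^2B^2b$ and $\eta=1/m$. By (5.1), there is a polynomially bounded multiple $r$ of $2mB$ for which (4.1) holds with $\varepsilon=\eta^4$. The vector $y=r(\theta^\circ+\eta g)$ has integer entries. By Corollary 4.2, $nB^2\eta^{-1}\langle\delta(y)-\theta^\circ,g\rangle$ is within $1/(2b)$ of the required number. It suffices to evaluate $\delta(y)$ to within $\eta/(2bnB^2)$. □

We will compare with the thresholding estimator of Donoho and Johnstone (1994). Suppose that $d$ coefficients, at most $s\ge1$ of them nonzero, are observed with errors satisfying $P(|\xi|>u)\le2e^{-u^2/(2\sigma^2)}$. Soft threshold them at $\tau=\sigma\sqrt{2\log(2d)}$. A nonzero coefficient then has error at most $|\xi|+\tau$, and a zero coefficient has mean squared error at most $2\sigma^2/d$. The total is $O(s\sigma^2\log(2d))$.

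**Two ordered factors.** Let the design be an $N\times N$ grid, so that $n=N^2$. Choose $k$ cut points on each axis, and give each of the $(k+1)^2$ resulting rectangles a height in $[0,1]$. Let $\Theta$ consist of all the functions so obtained. An instance is a triple $(N,k,r)$ with $k<N$.

Take the Haar basis of a balanced binary tree on each axis. In the product basis, each member of $\Theta$ has at most $(1+k\lceil\log_2N\rceil)^2$ nonzero coefficients. By Hoeffding's inequality, thresholding applies to $Y/r$ with $\sigma^2=1/(4r)$, and has risk
$$O\big((k+1)^2\log^3(2n)/(nr)\big).$$
This is minimax up to the logarithmic factor. Indeed, the minimax risk for a binomial probability from $m$ trials is $1/\{4(1+\sqrt m)^2\}\ge1/(16m)$. So even with the partition known, the minimax risk here is at least $(k+1)^2/(16nr)$.

Related problems of optimal rectangular partitioning are known to be NP-hard (Muthukrishnan et al., 1999). We give a direct reduction for the version we need. Consider a graph on $q\ge2$ vertices whose maximum cut has $M$ edges. Put $N=3q$ and $k=2q-1$, and divide each axis into $q$ consecutive triples. Let $u\in\mathbb R^N$ take the values $(q+4)i-1$, $(q+4)i$, $(q+4)i+1$ on the $i$th triple.

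Call a partition of an axis *standard* if it has a cut between every two consecutive triples and exactly one cut inside each triple. Identify a partition with the matrix $P$ which averages over its intervals. A standard partition has $|u-Pu|^2=q/2$. Every other partition with $k$ cuts has $|u-Pu|^2\ge q/2+1$. To see this, note that omitting a cut between triples costs at least $(q+2)^2/2$. If none is omitted, a triple with zero, one or two inner cuts contributes $2$, $1/2$ or $0$, and there are equally many triples of the first and last kinds.

Let $\mathbf 1$ denote a vector of ones, and put
$$D=\begin{pmatrix}2&-1&-1\\-1&2&-1\\-1&-1&2\end{pmatrix},\qquad J=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$
Form an $N\times N$ matrix $H$ from $3\times3$ blocks. The diagonal blocks are $qD$, the $(i,j)$ block is $J$ when $i<j$ and $ij$ is an edge, and the other blocks vanish. All row and column sums of $H$ are zero, and $|H|^2\le21q^3$. Define
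$$G=3q(u\mathbf 1^T+\mathbf 1u^T)+H.$$
The least squares fit to $G$ with row partition $P$ and column partition $P'$ is $PGP'$. The row effects, column effects and interactions in the residual are orthogonal, so
$$|G-PGP'|^2=27q^3\{|u-Pu|^2+|u-P'u|^2\}+|H|^2-|PHP'|^2.$$
Since $27q^3>|H|^2$, both partitions are standard at the minimum.

Standard partitions $P,P'$ correspond to sign vectors $s,t\in\{+,-\}^q$, recording where each triple is cut. On the vectors of sum zero supported by the $i$th triple, $P$ is the projection onto $v_{s_i}$, where
$$v_+=(2,-1,-1)^T/\sqrt6,\qquad v_-=(1,1,-2)^T/\sqrt6.$$
For equal signs, $(v_s^TDv_t)^2=9$ and $v_s^TJv_t=0$. For unequal signs both squares equal $9/4$. Hence
$$|PHP'|^2=9q^3-\tfrac{27}4q^2\,\#\{i:s_i\ne t_i\}+\tfrac94\,\#\{\text{edges }i<j:\ s_i\ne t_j\}.$$
The maximum requires $s=t$, and it equals $9q^3+9M/4$. We conclude that
$$\max_{P,P'}|PGP'|^2=|G|^2-27q^4-|H|^2+9q^3+\tfrac94M. \tag{5.2}$$

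**A sparse linear model.** Let $X$ be an $n\times d$ matrix with entries in $\{0,1,3\}$ such that all eigenvalues of $X^TX$ lie in $[9,15]$. Let $\Theta$ consist of the vectors $\theta^\circ+X\beta\in[0,1]^n$ for which $\beta$ has at most $s$ nonzero entries. An instance is a triple $(X,s,r)$ with $1\le s\le d$. Thresholding the ordinary least squares coefficients gives risk $O(s\log(2d)/(nr))$.

Natarajan (1995) proved that sparse approximation is NP-hard for general matrices. For the present ones, take a graph on $d$ vertices, all of degree three, with adjacency matrix $W$. Give $X$ a row $3e_i^T$ for each vertex and a row $(e_i+e_j)^T$ for each edge. Then $X^TX=12I+W$, which has the required eigenvalues. Let $G$ be the indicator of the vertex rows.

Suppose that a set $S$ of $s$ vertices spans $e(S)$ edges. Let $W_S$ be its adjacency matrix, and let $P_S$ project onto the corresponding columns of $X$. Then
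$$|P_SG|^2=9\,\mathbf 1^T(12I+W_S)^{-1}\mathbf 1=\frac{3s}4-\frac{e(S)}8+\frac1{16}(W_S\mathbf 1)^T(12I+W_S)^{-1}W_S\mathbf 1.$$
Since $|W_S\mathbf 1|^2\le6e(S)$, we obtain
$$|P_SG|^2\le\frac{3s}4-\frac{e(S)}{12},\qquad\text{with equality when }e(S)=0. \tag{5.3}$$

**Theorem 5.2.** *Consider either the model of step functions of two ordered factors or the sparse linear model above. If a family of admissible estimators satisfies (5.1) and is computable in polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If the algorithm is deterministic, then $\mathrm P=\mathrm{NP}$.*

*Proof.* Both models have the form (4.8), and in both constructions the entries of $G$ are polynomially bounded integers. In the first model, Lemma 5.1 with $b=1$ and (5.2) determine the size of a maximum cut. In the second, Lemma 5.1 with $b=30$ and (5.3) decide whether a cubic graph has an independent set of size $s$. Both problems are NP-hard (Garey and Johnson, 1979). □

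In particular, the conclusion applies to every family of admissible estimators which is at least as good as the raw proportions.

## 6. Enlarging the parameter space

From now on $r=1$. Fix $0<a<1/2$ and let $\Omega_a=[a,1-a]^n$. The prior may now be any distribution on $\Omega_a$, so a Bayes estimator need not stay close to the model. We first show that it still cannot ignore a signal which resembles a member of the model. The letter $C$ denotes constants depending only on $a$. For $f\in\Omega_a$ and $0\le t\le1$, write $f_t=\theta^\circ+t(f-\theta^\circ)$.

Let $\delta$ be the posterior mean for a prior on $\Omega_a$, with marginal probabilities $m(y)$. Again put $w(y)=E\{\lambda(\vartheta)\mid y\}$. Fix $j$, and let $y^0$ and $y^1$ be $y$ with its $j$th coordinate set to 0 and 1. Let $q_j$ and $v_j$ be the mean and variance of $\vartheta_j$ given all observations except the $j$th. Bayes' formula gives
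$$\lambda(q_j)=\log\frac{m(y^1)}{m(y^0)},\qquad \delta_j(y^1)=q_j+\frac{v_j}{q_j},\qquad \delta_j(y^0)=q_j-\frac{v_j}{1-q_j}. \tag{6.1}$$

For $u\in\Omega_a$, put $D_j=|\delta_j(y^0)-u_j|+|\delta_j(y^1)-u_j|$. By (6.1), both $|q_j-u_j|$ and $v_j$ are at most $D_j$. The full posterior has density at most $1/a$ with respect to the posterior which omits $y_j$, so $\operatorname{Var}(\vartheta_j\mid y)\le v_j/a$. The first two derivatives of $\lambda$ are bounded on $[a,1-a]$. Taylor's theorem therefore gives
$$|\lambda(q_j)-\lambda(u_j)|+|w_j(y)-\lambda(u_j)|\le CD_j.$$
For $f\in\Omega_a$ we have $E_fD_j\le a^{-1}E_f|\delta_j(Y)-u_j|$. Hence
$$\frac1n\sum_jE_f\big\{|\lambda(q_j)-\lambda(u_j)|+|w_j-\lambda(u_j)|\big\}\le C\big(E_f\|\delta-u\|^2\big)^{1/2}. \tag{6.2}$$

**Theorem 6.1.** *Let $\delta$ be the posterior mean for any prior on $\Omega_a$. Let $\theta\in\Omega_a$, and suppose that $R(\delta,\theta_t)\le\rho$ for $0\le t\le1$. Then for every $f\in\Omega_a$,*
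$$\ell(f,\theta)-\ell(f,\theta^\circ)\le C\sqrt\rho+C\Big(\int_0^1E_{f_t}\|\delta-\theta^\circ\|^2\,dt\Big)^{1/2}.$$

*Proof.* Let $F(f)=n^{-1}E_f\log m(Y)$. By (6.1), its $j$th partial derivative is $n^{-1}E_f\lambda(q_j)$. We follow $F$ around the triangle with vertices $\theta^\circ$, $\theta$ and $f$.

The derivative of $\ell(\theta_t,\theta_t)$ in $t$ is $\langle\theta-\theta^\circ,\lambda(\theta_t)\rangle$. By (6.2), with both vectors there equal to $\theta_t$, this is within $C\sqrt\rho$ of the derivative of $F(\theta_t)$. Thus
$$F(\theta)-F(\theta^\circ)\ge\ell(\theta,\theta)+\log2-C\sqrt\rho.$$

As in (4.2), Jensen's inequality gives
$$n^{-1}\log m(y')\ge n^{-1}\log m(y)+\langle y'-y,w(y)\rangle.$$
Draw $y$ from $P_\theta$ and $y'$ from $P_f$, and use (6.2) to replace $w(y)$ by $\lambda(\theta)$. This gives
$$F(f)-F(\theta)\ge\langle f-\theta,\lambda(\theta)\rangle-C\sqrt\rho.$$
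Adding the two bounds, and using (2.1) and $\ell(f,\theta^\circ)=-\log2$, we get
$$F(f)-F(\theta^\circ)\ge\ell(f,\theta)-\ell(f,\theta^\circ)-C\sqrt\rho.$$

Finally, $\lambda(\theta^\circ)=0$. So (6.2) with $u=\theta^\circ$ bounds the derivative of $F(f_t)$ by $C(E_{f_t}\|\delta-\theta^\circ\|^2)^{1/2}$. Integrate over $t$ and apply the Cauchy–Schwarz inequality. □

We now describe the model. A design is a matrix $X\in\{0,1\}^{n\times d}$, which we may think of as recording the presence of $d$ risk factors. For $S\subseteq\{1,\dots,d\}$, the *box* $B(S)$ is the set of design points at which all the factors in $S$ are absent. Let $\Theta(X)$ consist of the vectors in $\Omega_a$ which are constant on some box and constant on its complement. These response functions have a single step. Here a *polynomial rate* means that, for some $A,\gamma>0$ and all designs,
$$\sup_{\theta\in\Theta(X)}R(\delta,\theta)\le Ad^An^{-\gamma}. \tag{6.3}$$

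Such a rate is easy to attain, by a variant of the elimination method of Angluin and Laird (1988). Put $\tau=\sqrt{n(d+\log n)}$. For $\alpha\in\{0,1/n,\dots,1\}$ let
$$S_\alpha=\Big\{l:\ \Big|\sum_{j:X_{jl}=1}(Y_j-\alpha)\Big|\le2\tau+1\Big\}.$$
For $\alpha$ and $\beta$ in this grid, form the candidate which equals $\beta$ on $B(S_\alpha)$ and $\alpha$ elsewhere. Let $T_0$ be the candidate nearest to $Y$. It is computable in polynomial time.

By Hoeffding's inequality, with probability at least $1-1/n$ we have $|\sum_{j\in B}(Y_j-\theta_j)|\le\tau$ for every box $B$, including the whole design. Assume this event. Suppose that $\theta$ equals $\beta_0$ on $B(S)$ and $\alpha_0$ elsewhere, and take the grid values $\alpha,\beta$ nearest to $\alpha_0,\beta_0$. Let $n_l$ count the points of $B(S)$ at which factor $l$ is present. The sum defining $S_\alpha$ is within $2\tau+1$ of $(\beta_0-\alpha_0)n_l$. Hence $S\subseteq S_\alpha$, and $|\beta_0-\alpha_0|n_l\le4\tau+2$ for every $l\in S_\alpha$. This candidate therefore has loss at most $\{d(4\tau+2)+1\}/n$.

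Every candidate $u$ satisfies $|\langle Y-\theta,u\rangle|\le2\tau/n$, so choosing by least squares adds at most $8\tau/n$ to the loss. Thus $T_0$ has risk $O(d\sqrt{(d+\log n)/n})$ and satisfies (6.3). As in section 5, any two of the three properties can therefore be had together.

To rule out all three we use the following assumption.

**Assumption G.** *For every integer $s\ge2$ there are a constant $\kappa$ and maps $G_N:\{0,1\}^N\to\{-1,1\}^{N^s}$ with two properties. Each output coordinate depends on at most $\kappa$ input bits. For every sequence of circuits of polynomial size, the probability of accepting $G_N(Z)$, with $Z$ uniform, differs by $o(1)$ from the probability of accepting a uniform string.*

This is the usual assumption that local pseudorandom generators of polynomial stretch exist. It is unproved. Candidates go back to Goldreich (2000), and it is used, for example, by Jain et al. (2021). The encoding of a generator by covariates in the next proof is adapted from Daniely and Vardi (2021).

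**Theorem 6.2.** *Fix $0<a<1/2$, and suppose that Assumption G holds.*

*(a) No family of posterior means for priors on $\Omega_a$ both satisfies (6.3) and is computable in polynomial time. The priors may depend on the design in any way. The same holds for estimators admissible over any closed sets $\Omega$ with $\Theta(X)\subseteq\Omega\subseteq\Omega_a$.*

*(b) Let $T$ be the output of any randomized polynomial time algorithm, and suppose that $T$ satisfies (6.3). Then there are constants $c>0$ and $k$, and a sequence of designs with $n\to\infty$, on each of which some estimator $\delta^*$ satisfies*
$$R(\delta^*,f)\le R(T,f)\quad\text{for all }f\in\Omega_a,\qquad R(\delta^*,f^*)\le R(T,f^*)-c.$$
*Here $f^*\in\Omega_a$ is constant on each of at most $k$ boxes which partition the design.*

*Proof.* Choose $s\ge2$ with $s\gamma>A$, take the generator $G_N$, and put $n=N^s$. Write its $j$th output as
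$$G_N(z)_j=\psi_j(z_{i_1(j)},\dots,z_{i_\kappa(j)}).$$
Construct a design with one point for each output. For each $l\le\kappa$ and $i\le N$, include a factor which is present at $j$ when $i_l(j)=i$. For each function $\psi:\{0,1\}^\kappa\to\{-1,1\}$, include a factor which is present when $\psi_j=\psi$. Then $d=\kappa N+2^{2^\kappa}$, and the right side of (6.3) tends to zero.

Fix a seed $z$. For each $\psi$ and each $b\in\{0,1\}^\kappa$, the set
$$\{j:\ \psi_j=\psi,\ z_{i_l(j)}=b_l\text{ for all }l\}$$
is a box. It is defined by the absence of the factors $(l,i)$ with $z_i\ne b_l$ and of the factors $\psi'\ne\psi$. These $k=2^{\kappa+2^\kappa}$ boxes partition the design, and
$$f^z=\theta^\circ+(\tfrac12-a)G_N(z)$$
is constant on each of them. Let $\theta$ equal $f^z$ on the largest box and $1/2$ elsewhere. Every $\theta_t$ belongs to $\Theta(X)$, and by (2.2),
$$\ell(f^z,\theta)-\ell(f^z,\theta^\circ)\ge2(\tfrac12-a)^2/k.$$

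Let $\delta$ be a posterior mean for a prior on $\Omega_a$ which satisfies (6.3) on these designs. By Theorem 6.1 there is a constant $c>0$, depending only on $a$ and $k$, such that for all large $N$ and every $z$,
$$\int_0^1E_{f^z_t}\|\delta-\theta^\circ\|^2\,dt\ge16c. \tag{6.4}$$

Now let $T$ be the output of a randomized polynomial time algorithm with $R(T,\theta^\circ)\to0$. Consider the following test of a string $\omega\in\{-1,1\}^n$. Draw $t$ uniformly from $[0,1]$, and draw independent $Y_j$ with success probabilities $1/2+t(1/2-a)\omega_j$. Compute $T(Y)$, and accept with probability $\|T(Y)-\theta^\circ\|^2$. Up to an error $o(1)$ from rounding, this is a randomized circuit of polynomial size. Assumption G applies to it, since its random bits can be fixed without reducing its advantage.

If $\omega$ is uniform, then $Y$ has distribution $P_{\theta^\circ}$, and the acceptance probability is $R(T,\theta^\circ)\to0$. Therefore
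$$E_Z\int_0^1E_{f^Z_t}\|T-\theta^\circ\|^2\,dt\to0. \tag{6.5}$$
By (6.4), (6.5) and the triangle inequality in $L^2$, for every large $N$ there are $z$ and $t$ such that $f^*=f^z_t$ satisfies
$$E_{f^*}\|T-\delta\|^2\ge4c. \tag{6.6}$$

For (a), suppose that $\delta$ is computable in polynomial time. Let $T$ approximate it to within $1/n$, with failure probability at most $1/n$. Then $R(T,\theta^\circ)\to0$, and the left side of (6.6) tends to zero, a contradiction. The statement about admissible estimators follows from Lemma 3.1(b).

For (b), Lemma 3.1 gives a posterior mean $\delta$ with $R(\delta,\cdot)\le R(T,\cdot)$ on $\Omega_a$. It inherits (6.3) from $T$, so (6.6) holds. Put $\delta^*=(T+\delta)/2$. For every $f\in\Omega_a$,
$$R(\delta^*,f)=\tfrac12R(T,f)+\tfrac12R(\delta,f)-\tfrac14E_f\|T-\delta\|^2\le R(T,f)-\tfrac14E_f\|T-\delta\|^2.$$
Together with (6.6), this proves both inequalities. □

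By Lemma 3.1(a), $\delta^*$ can also be taken to be admissible. Part (b) places no condition on how $T$ was derived. It applies equally to a Markov chain stopped after polynomially many steps, to a variational approximation, and to a method with no Bayesian motivation.

## 7. Final remarks

The complete class theorem says that any estimator can be replaced by an admissible one without increasing its risk. Under the stated assumptions, Theorems 5.2 and 6.2 show that this fails within the class of polynomial time procedures. It fails even if the replacement is required only to retain some polynomial rate.

The two theorems have different scopes. Theorem 5.2 uses only worst case hardness, and it allows probabilities equal to 0 or 1, so it covers estimators which are stepwise Bayes but not Bayes. It requires replication and a number of cut points or active variables which is allowed to grow, and it concerns computation on every data set. Theorem 6.2 needs only one observation at each point and one step, and its difficult data sets are typical for some member of $\Omega_a$. It rests on a cryptographic assumption, and the margin $c$ depends on the exponents in (6.3).

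The restriction $a>0$ in section 6 has a reason. Let $I$ be a subset of the design, and let $U$ be any rule which uses $y_I$ to estimate the other coordinates, with values in $(0,1)$. The estimator $(y_I,U(y_I))$ is the posterior mean for the uniform prior on the vectors $(u,U(u))$, $u\in\{0,1\}^I$. All marginal probabilities are positive, so it is admissible over $[0,1]^n$. Admissibility over the whole closed cube thus places almost no restriction on an algorithm which is run on a subsample.

Finally, we have shown that fitting the model to arbitrary data must be tractable if there is to be a fast, accurate estimator which is admissible over that model. We do not know when this condition is also sufficient.
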